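\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cN}{\mathfrak{N}}
\newcommand{\vv}{\vartheta}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{Var}

\begin{document}
\title{Optimal inference for minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
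\maketitle

\begin{abstract}
\noindent
This paper constructs confidence intervals for the optimal value and confidence sets for the optimal solutions of general stochastic minimax problems, and determines how accurate such procedures can be. No convexity, smoothness or uniqueness is assumed, and limiting distributions need not exist. Coverage errors are bounded by those of univariate $t$-tests, for every sample size and dimension. For the optimal value, we show that the best attainable local accuracy is, up to universal constants, the expected supremum of the sampling noise over the nearly optimal points. The lower bound applies to every estimator and every covariance structure, in finite samples for Gaussian noise and asymptotically in general. It is proved by randomly thinning a generic chaining tree. For the optimal solutions, we identify the smallest attainable confidence region at every Lipschitz population objective by an explicit formula. Our procedures attain these bounds without tuning parameters.

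\bigskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62G15, 62C20; secondary 90C47, 60G15.
\end{abstract}

\section{Introduction}

Estimators defined by a game between a minimizing and a maximizing parameter are common in stochastic programming and in machine learning, where generative adversarial networks are the best known example. Much less is known about their sampling errors than about those of ordinary extremum estimators.

We work in the framework of \citet{MS}. Let $\Gamma\subset\R^n$ and $\Xi\subset\R^m$ be nonempty compact sets, write $\theta=(\gamma,\xi)\in\Theta:=\Gamma\times\Xi$, and let $F(X,\theta)$ be continuous in $\theta$ with $\E\max_\theta F(X,\theta)^2<\infty$. The population problem is
\begin{equation}\label{pop}
\vv^*:=\min_{\gamma\in\Gamma}\varphi(\gamma),\qquad
\varphi(\gamma):=\max_{\xi\in\Xi}f(\gamma,\xi),\qquad f(\theta):=\E[F(X,\theta)],
\end{equation}
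and $\Gamma^*$ denotes the set of minimizers of $\varphi$. Replacing $f$ by the average $\hat f_N$ over $N$ IID observations gives the sample optimal value $\hat\vv_N$ and a sample solution $\hat\gamma_N$. We ask whether valid inference on $\vv^*$ and $\Gamma^*$ is possible without structural assumptions on \eqref{pop}, and how precise it can be.

Previous work has concentrated on limiting distributions. \citet{sha08} found the limit of $\hat\vv_N$ in convex-concave problems, and \citet{Biau} proved asymptotic normality for adversarial networks with a unique solution. \citet{MS} study $\hat\vv_N$ under convexity in $\gamma$ or uniqueness of Lagrange multipliers, and $\hat\gamma_N$ under second-order conditions with finitely many inner maximizers. They name confidence intervals and tests as the intended application. Resampling methods are considered by \citet{Meitz} for the solutions and by \citet{AS} for the value.

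Two obstacles stand in the way of a general theory along these lines. First, $\hat\vv_N$ need not have a limiting distribution, even for a $C^\infty$ criterion with a unique $\gamma$-solution (Example \ref{ex-nolimit}). Second, confidence sets formed from sublevel sets of the sample objective can have diameter of order $N^{-1/4}$ in entirely regular problems (Example \ref{ex-ridge}).

Section \ref{sec-value} treats the optimal value. Each player chooses a strategy on one half of the sample, and the opponent attacks it on the other half. The resulting interval is valid whenever univariate $t$-tests are. Our main results, Theorems \ref{th-main} and \ref{th-asym}, show that its length is optimal up to constants that do not depend on the problem. In asymptotic form they read as follows. Assume only that $F$ is Lipschitz in $\theta$, let $\F$ be the Gaussian limit of $N^{1/2}(\hat f_N-f)$, and let $\Theta(0)$ be the set of optimal pairs $(\gamma,\xi)$. Then the best accuracy with which $\vv^*$ can be estimated, locally uniformly, is of exact order
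\begin{equation}\label{headline}
N^{-1/2}\Bigl(\E\max_{\theta\in\Theta(0)}\F(\theta)^2\Bigr)^{1/2}.
\end{equation}
Both the interval and $\hat\vv_N$ attain it. For Gaussian noise there is a version for finite $N$, with constants free of the dimensions, in which $\Theta(0)$ is replaced by a set of nearly optimal pairs.

The main difficulty is the lower bound. The expected supremum of the noise is known to be the optimal error for estimating a whole mean vector \citep{DL}, but $\vv^*$ is a single number. Le Cam's two-point method yields only the largest standard deviation of $\F$ on $\Theta(0)$, which can be smaller by an arbitrarily large factor. Sharper bounds for nonsmooth functionals, based on pairs of priors, are known for particular norms and covariances; see \citet{LNS}, \citet{Nem}, \citet{CL} and \citet{KZ}. We are not aware of a sharp bound for a general Gaussian process. Our construction combines the majorizing measure theorem of \citet{Tal87} with a multiscale form of the soft covering idea of \citet{Wyner}.

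Section \ref{sec-sol} treats the optimal solutions. We give an exact formula for the smallest Lipschitz perturbation of $f$ that makes a given $\gamma$ optimal, and turn it into a test. Theorem \ref{th-sol} shows that the resulting confidence set is valid and that, for every Lipschitz $f$, it is optimal against the worst noise of a given size. Its diameter is of order $N^{-1/2}$ under regularity conditions on $f$ weaker than those of \citet{MS}.

The validity arguments combine the intersection-union principle \citep{Berger} with sample splitting. For minimization problems, splitting has been used in this way by \citet{MMW}, \citet{WRB} and \citet{TK}. Our measures of local complexity are in the tradition of \citet{Kol06}, and the benchmark of Section \ref{sec-sol} is in that of \citet{DoL} and \citet{ZCDL}.

The following notation is used throughout. The space $C(\Theta)$ carries the sup-norm, and $V(\phi):=\min_\gamma\max_\xi\phi(\gamma,\xi)$. We put $\F_N:=N^{1/2}(\hat f_N-f)$ and call $F(X,\cdot)-f$ the \emph{noise}. The sample is $X_1,\ldots,X_{2N}$ with $N\ge2$. The function $\hat f_N$ is computed from the first half, while $\tilde f_N(\theta)$ and $\tilde\sigma_N^2(\theta)$ are the mean and the unbiased sample variance of $F(X_j,\theta)$ over the second half. We fix $\alpha\in(0,1/2)$ and let $z$ be the upper $\alpha$-quantile of the $t_{N-1}$ distribution. The letters $c,C$ denote positive universal constants, and $C_\alpha$ depends only on $\alpha$. Optimizers are selected measurably, and outer probability is understood where needed.

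\section{Inference for the optimal value}\label{sec-value}

We begin by showing that inference cannot in general be based on a limiting distribution.

\begin{example}\label{ex-nolimit}
Let $X\sim\N(0,1)$, $\Gamma=[-1/2,1/2]$ and $\Xi=\{1,2\}$. Put $b(\gamma)=\operatorname{sgn}(\gamma)e^{-1/|\gamma|}$, $s(\gamma)=\sin\log(1/|\gamma|)$ and
\[
F(X,\gamma,1)=X+b(\gamma),\qquad F(X,\gamma,2)=-(2+s(\gamma))\,b(\gamma).
\]
Both functions extend to $C^\infty$ functions on $\Gamma$. The first is increasing in $\gamma$, the second is decreasing, and $\vv^*=0$. With probability tending to one, $\hat\gamma_N$ is the point where their sample averages cross, so that $(3+s(\hat\gamma_N))b(\hat\gamma_N)=-\bar X_N$. Hence $1/|\hat\gamma_N|=\frac12\log N+O_p(1)$ and
\[
N^{1/2}\hat\vv_N=\frac{2+s_N}{3+s_N}\,N^{1/2}\bar X_N+o_p(1),\qquad s_N:=\sin\log(\tfrac12\log N).
\]
Every law $\N(0,v^2)$ with $1/2\le v\le3/4$ is a subsequential limit.
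\end{example}

\subsection{A confidence interval}

Let $\hat\xi_N(\gamma)$ maximize $\hat f_N(\gamma,\cdot)$. Define $\hat I_N:=[\underline\vv_N,\overline\vv_N]$, where
\[
\underline\vv_N:=\inf_{\gamma\in\Gamma}\bigl(\tilde f_N-zN^{-1/2}\tilde\sigma_N\bigr)(\gamma,\hat\xi_N(\gamma)),\qquad
\overline\vv_N:=\max_{\xi\in\Xi}\bigl(\tilde f_N+zN^{-1/2}\tilde\sigma_N\bigr)(\hat\gamma_N,\xi).
\]
The interval is empty if $\underline\vv_N>\overline\vv_N$.

For a real random variable $Y$, let $\bar Y$ and $s_Y^2$ be the mean and the unbiased sample variance of $N$ independent copies, and put
\[
p_N(Y):=\Pr\{\bar Y-\E Y>zN^{-1/2}s_Y\}.
\]
If $Y$ is Gaussian or constant, then $p_N(Y)\le\alpha$. Otherwise the Berry--Esseen theorem for Student's statistic \citep{BG} gives
\begin{equation}\label{BE}
p_N(Y)\le\alpha+CN^{-1/2}\,\E|Y-\E Y|^3/(\var Y)^{3/2}.
\end{equation}

\begin{theorem}\label{th-cover}
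In every minimax problem,
\[
\Pr\{\vv^*\notin\hat I_N\}\le\sup_{\theta}p_N(F(X,\theta))+\sup_{\theta}p_N(-F(X,\theta)).
\]
In particular, the coverage probability is at least $1-2\alpha$ for Gaussian noise.
\end{theorem}

\begin{proof}
Take $\gamma^*\in\Gamma^*$ and a maximizer $\xi^\circ$ of $f(\hat\gamma_N,\cdot)$. The points $\theta_-:=(\gamma^*,\hat\xi_N(\gamma^*))$ and $\theta_+:=(\hat\gamma_N,\xi^\circ)$ depend only on the first half of the sample, and $f(\theta_-)\le\vv^*\le f(\theta_+)$. If $\underline\vv_N>\vv^*$, then $\tilde f_N-f>zN^{-1/2}\tilde\sigma_N$ at $\theta_-$. If $\overline\vv_N<\vv^*$, then $f-\tilde f_N>zN^{-1/2}\tilde\sigma_N$ at $\theta_+$. Now condition on the first half.
\end{proof}

\begin{remark}
Any univariate confidence bound can replace the $t$-bound. If $0\le F\le1$, the empirical Bernstein bound of \citet[Theorem 4]{MP} gives coverage at least $1-2\alpha$ for every distribution and every $N$. It amounts to taking $z=(2\log(2/\alpha))^{1/2}$ and moving each endpoint outwards by $7\log(2/\alpha)/(3(N-1))$.
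\end{remark}

\subsection{Localization}

The length of $\hat I_N$ depends only on the noise near the solutions. To express this, define the \emph{gap function} of $\phi\in C(\Theta)$ by
\[
Q_\phi(\gamma,\xi):=\max\Bigl\{\max_{\xi'}\phi(\gamma,\xi')-V(\phi),\;V(\phi)-\phi(\gamma,\xi)\Bigr\}\ge0.
\]
A similar function appears in \citet{Meitz}. Write $Q:=Q_f$ and, for $r\ge0$,
\[
\Theta(r):=\{\theta:Q(\theta)\le r\},\qquad
\cN(r):=\{g\in C(\Theta):|g-f|\le Q/8+2r\}.
\]
Thus $\Theta(0)$ is the set of optimal pairs, and $\cN(r)$ consists of the objectives that agree with $f$ up to $2r$ plus a small fraction of the gap. We denote by $P_g$ the law of the data $F(X_j,\cdot)-f+g$, $j\le2N$, which have mean $g$ and the original noise.

\begin{lemma}\label{lem-gap}
If $r\ge0$, $\phi\in C(\Theta)$ and $|\phi-f|\le(Q+r)/8$, then
\begin{equation}\label{rowbound}
\Bigl|\max_\xi\phi(\gamma,\xi)-\varphi(\gamma)\Bigr|\le(\varphi(\gamma)-\vv^*+r)/8,\qquad\gamma\in\Gamma.
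\end{equation}
Moreover, $|V(\phi)-\vv^*|\le r/8$ and $Q_\phi\ge\frac78Q-r/4$.
\end{lemma}

\begin{proof}
Assume $\vv^*=0$, so that $Q=\max\{\varphi,-f\}$. Where $Q=\varphi$ we have $\phi\le\frac98\varphi+r/8$. Where $Q=-f$ we have $\phi\le-\frac78Q+r/8$. At a maximizer of $f(\gamma,\cdot)$ we have $f=Q=\varphi$, and hence $\phi\ge\frac78\varphi-r/8$. This proves \eqref{rowbound}, and minimizing over $\gamma$ gives $|V(\phi)|\le r/8$. For the last claim, use the first term in the definition of $Q_\phi$ where $Q=\varphi$, and the second where $Q=-f$.
\end{proof}

\begin{lemma}\label{lem-length}
Let $g\in\cN(r)$ and $e:=|\hat f_N-g|+|\tilde f_N-g|+zN^{-1/2}\tilde\sigma_N$. If $e\le(Q+r)/24$ on $\Theta$, then $\hat\vv_N$ and all points of $\hat I_N$ lie within $4\max_{\Theta(8r)}e$ of $V(g)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem-gap} with $16r$ in place of $r$ gives $Q_g\ge\frac78Q-4r$. Hence $Q_g\ge(Q+r)/3$ outside $\Theta(8r)$. With $a:=8\max_{\Theta(8r)}e$ it follows that $e\le(Q_g+a)/8$ everywhere. We may therefore apply Lemma \ref{lem-gap}, with $(g,a)$ in place of $(f,r)$, to $\hat f_N$ and to $\tilde f_N+zN^{-1/2}\tilde\sigma_N$.

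Assume $V(g)=0$ and put $\delta(\gamma):=\max_\xi g(\gamma,\xi)$. We obtain $|\hat\vv_N|\le a/8$ and $\frac78\delta(\hat\gamma_N)-a/8\le\hat\vv_N$, so that $\delta(\hat\gamma_N)\le2a/7$. Consequently $\overline\vv_N\le\frac98\delta(\hat\gamma_N)+a/8\le a/2$.

At any point $(\gamma,\hat\xi_N(\gamma))$ we have $\hat f_N\ge\frac78\delta(\gamma)-a/8$. If $Q_g=\delta(\gamma)$ there, then $\hat f_N-e\ge-a/4$. If $Q_g=-g$, then also $\hat f_N\le-\frac78Q_g+a/8$, whence $Q_g\le2a/7$ and $\hat f_N-e\ge-2a/7$. Since $\tilde f_N-zN^{-1/2}\tilde\sigma_N\ge\hat f_N-e$, we conclude that $\underline\vv_N\ge-a/2$.
\end{proof}

\subsection{Hard subproblems}

In this subsection $\F$ is an arbitrary mean zero Gaussian element of $C(\Theta)$. We show that every compact subset of $\Theta$ carries a finite game whose value is as hard to estimate as the whole objective on that subset.

For a finite $T\subset\Theta$ put $w(T):=\E\max_T\F$. In the proofs of Lemmas \ref{lem-fubini} and \ref{lem-hard}, diameters and closed balls $B(\theta,\rho)$ refer to the pseudometric $(\E[\F(\theta)-\F(\theta')]^2)^{1/2}$. We use the following facts, in which $L$ is a universal constant.

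\begin{itemize}
\item[(F1)] There are nested partitions $\A_0=\{T\},\A_1,\ldots$ of $T$ with $|\A_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\diam A_j(\theta)\le Lw(T)$ for all $\theta\in T$. Here $A_j(\theta)$ is the cell of $\A_j$ containing $\theta$.
\item[(F2)] For a probability measure $\mu$ on $T$ let
\[
J(\mu):=\int_T\int_0^\infty\bigl[\log(1/\mu(B(\theta,\rho)))\bigr]^{1/2}d\rho\,\mu(d\theta).
\]
Then $L^{-1}w(T)\le\sup_\mu J(\mu)\le Lw(T)$.
\item[(F3)] If $G,G'$ are independent standard normal vectors and $0\le\varrho\le1$, then
\[
\bigl\|\E[h(G)\mid\varrho G+(1-\varrho^2)^{1/2}G']\bigr\|_{L^2}\le\|h(G)\|_{L^{1+\varrho^2}}.
\]
\item[(F4)] The maximum of $\F$, or of $|\F|$, over a compact set has variance at most the largest variance of $\F$ on that set.
\end{itemize}

Facts (F1) and (F2) are two forms of the majorizing measure theorem \citep[Sections 2.10 and 3.3]{Tal21}. Fact (F3) is the hypercontractive inequality of \citet{Nelson}, and (F4) follows from the Gaussian Poincar\'e inequality.

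For a nonempty finite $S\subset\Theta$, let $\Gamma_S$ be the set of its $\gamma$-coordinates and put
\[
V_S(\phi):=\min_{\gamma\in\Gamma_S}\;\max_{\xi:(\gamma,\xi)\in S}\phi(\gamma,\xi).
\]
Call $S$ a \emph{row} if its points all have the same $\gamma$-coordinate, and a \emph{section} if their $\gamma$-coordinates are distinct. Then $V_S$ is a maximum on rows and a minimum on sections. The first lemma shows that one of these two cases captures the full size of the noise.

\begin{lemma}\label{lem-fubini}
Let $\Theta_0\subset\Theta$ be nonempty and compact, $\omega_0^2:=\E\max_{\Theta_0}\F^2$ and $\sigma^2:=\max_{\Theta_0}\var\F$. There is a row or section $T\subset\Theta_0$ with $\omega_0\le C(w(T)+\sigma)$.
\end{lemma}

\begin{proof}
By symmetry and (F4), $\omega_0\le2\E\max_{\Theta_0}\F+2\sigma$. By continuity and (F2), it therefore suffices to prove that
\begin{equation}\label{fub}
J(\mu)\le2L\max_Tw(T)+3\sigma
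\end{equation}
for every finitely supported probability measure $\mu$ on $\Theta_0$, where $T$ ranges over the rows and sections in its support.

Write $\mu=\sum_\gamma\nu(\gamma)\mu_\gamma$, where $\mu_\gamma$ is a probability measure on $\{\gamma\}\times\Xi$. Draw $\theta_\gamma\sim\mu_\gamma$ independently and set $\mu':=\sum_\gamma\nu(\gamma)\delta_{\theta_\gamma}$. This random measure is carried by a section. Fix $\theta$ in the support of $\mu_\gamma$ and a ball $B=B(\theta,\rho)$, and condition on $\theta_\gamma=\theta$. The conditional mean of $\mu'(B)$ is at most $\nu(\gamma)+\mu(B)$. As $\nu(\gamma)\mu_\gamma(B)\le\mu(B)$, the ratio $R:=\mu'(B)\mu_\gamma(B)/\mu(B)$ has conditional mean at most $2$. Also, since $\log R\le R$,
\[
\Bigl(\log\frac1{\mu(B)}\Bigr)^{1/2}\le\Bigl(\log\frac1{\mu'(B)}\Bigr)^{1/2}+\Bigl(\log\frac1{\mu_\gamma(B)}\Bigr)^{1/2}+R^{1/2}.
\]
The left side vanishes for $\rho\ge2\sigma$. Take conditional expectations, integrate over $\rho\in[0,2\sigma]$, and average over $\theta\sim\mu$. This gives
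\[
J(\mu)\le\E J(\mu')+\sum_\gamma\nu(\gamma)J(\mu_\gamma)+2\sqrt2\,\sigma,
\]
and \eqref{fub} follows from (F2).
\end{proof}

The next lemma is the core of the lower bound. Under a Gaussian prior, the maximum over a sparse random subset $S$ of $T$ is much smaller than the maximum over $T$. We reweight the prior so that the maximizer over $T$ falls in $S$, and show that the change cannot be detected from the data.

\begin{lemma}\label{lem-hard}
Let $\Theta_0$ and $\omega_0$ be as in Lemma \ref{lem-fubini}, with $\omega_0>0$. Let $u\in C(\Theta)$ be positive and $H_0:=\E\max_\Theta(\F/u)^2$. There exist a nonempty finite $S\subset\Theta_0$, a standard normal vector $G\in\R^D$ whose coordinates are linear combinations of values of $\F$, and finitely supported probability measures $\pi_0,\pi_1$ on $\R^D$ with the following properties. Here $\zeta_x(\theta):=\E[\F(\theta)\,G^\top x]$.
\begin{itemize}
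\item[(i)] $|\zeta_x|\le H_0^{1/2}u/8$ on $\Theta$ for all $x$ in the two supports.
\item[(ii)] The values of $V_S(\zeta_x)$ on the two supports lie on opposite sides of an interval of length $c\,\omega_0$.
\item[(iii)] The mixtures $\int\N(x,I)\,\pi_i(dx)$, $i=0,1$, are within total variation distance $1/10$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be a large universal constant, to be fixed below. Suppose first that $\sigma\ge\omega_0/K$. Take $\theta\in\Theta_0$ with $\var\F(\theta)=\sigma^2$, and put $S=\{\theta\}$, $G=\F(\theta)/\sigma$, $\pi_0=\delta_0$ and $\pi_1=\delta_{1/8}$. Then (i) follows from the Cauchy--Schwarz inequality, the two values in (ii) are $0$ and $\sigma/8$, and (iii) is clear.

From now on let $\sigma<\omega_0/K$. Take $T$ from Lemma \ref{lem-fubini} and write $w:=w(T)$. For large $K$ we have $w\ge c\,\omega_0$ and $\sigma\le Cw/K$. Let the coordinates of $G$ form an orthonormal basis of the span of $\{\F(\theta):\theta\in T\}$. Then $\zeta_G=\E[\F\mid G]$, and $\zeta_G=\F$ on $T$. Let $\tau(x)$ be a maximizer of $\zeta_x$ over $T$, and let $\mu$ be the law of $\tau(G)$. Fix
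\[
\e:=\frac1{100},\qquad s:=\min\Bigl\{\frac\e8,\frac1{24L}\Bigr\},\qquad M_j:=\e^{-2}\,2^j\,2^{2s^22^j}.
\]

\emph{Step 1: random thinning.} Regard the cells of the partitions in (F1) as the nodes of a tree, and write $A^-$ for the parent of $A$. As $T$ is finite, we may end the tree at a level consisting of singletons. Put $q=1$ at the root and
\[
q(A):=\min\{q(A^-),\,M_j\mu(A)\},\qquad A\in\A_j,\ j\ge1.
\]
Retain the root. Retain each child $A$ of a retained node with probability $q(A)/q(A^-)$, independently of everything else. Then $A$ is retained with overall probability $q(A)$, and the expected number of retained nodes at level $j$ is at most $M_j$. Let $S\subset T$ be the set of retained leaves. Put $\chi_\theta:=1/q(\{\theta\})$ for $\theta\in S$ and $\chi_\theta:=0$ otherwise. Then $\E\chi_\theta=1$ whenever $\mu(\{\theta\})>0$.

\emph{Step 2: the maximum over $S$ is small.} Choose a point $\theta_A$ in each node and put $y_j:=(2\log(2^jM_j/\e))^{1/2}$. By the Gaussian tail bound and a union bound, with probability at least $1-\e$ we have
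\[
\F(\theta_A)-\F(\theta_{A^-})\le y_j\diam A^-\quad\text{for all retained }A\in\A_j,\ j\ge1.
\]
With probability at least $1-\e$, the value of $\F$ at the point chosen in the root is at most $\sigma/\e$. Now $y_j^2=2\log(4^j\e^{-3})+4s^22^j\log2$, so that $y_j\le3s\,2^{(j-1)/2}$ for all $j$ above a universal bound. All diameters are at most $2\sigma$. Summing along branches and using (F1), we get $\max_S\F\le C\sigma+3sLw$ on both events. Hence, for large $K$,
\begin{equation}\label{small}
\Pr\{\max\nolimits_S\zeta_G\le w/4\}\ge1-2\e,
\end{equation}
where the probability refers to both $S$ and $G$.

\emph{Step 3: the reweighting is undetectable.} For $\theta,\theta'$ in the support of $\mu$ we have $\E\chi_\theta\chi_{\theta'}=1/q(A)$, where $A$ is their last common node. Write $1/q(A)-1$ as a telescoping sum along the branch to $A$. For any probability measure $\nu\ll\mu$ this gives
\begin{align*}
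\E\Bigl(\sum_\theta\nu(\{\theta\})\chi_\theta-1\Bigr)^2
&=\sum_{j\ge1}\sum_{A\in\A_j}\nu(A)^2\Bigl(\frac1{q(A)}-\frac1{q(A^-)}\Bigr)\\
&\le\sum_{j\ge1}\frac1{M_j}\sum_{A\in\A_j}\frac{\nu(A)^2}{\mu(A)}.
\end{align*}
Here nodes with $\mu(A)=0$ are omitted. The inequality holds because a term in the first line vanishes unless $q(A)=M_j\mu(A)$.

Let $Y:=sG+G'$, where $G'$ is an independent copy of $G$, and take for $\nu$ the conditional law of $\tau(G)$ given $Y$. By (F3) with $\varrho^2=s^2/(1+s^2)$,
\[
\E\nu(A)^2\le\mu(A)^{2/(1+\varrho^2)}\le\mu(A)^{2-2s^2}.
\]
By H\"older's inequality, $\sum_{A\in\A_j}\mu(A)^{1-2s^2}\le|\A_j|^{2s^2}\le2^{2s^22^j}$. Therefore
\begin{equation}\label{cover}
\E\bigl(\E[\chi_{\tau(G)}\mid Y,S]-1\bigr)^2\le\e^2\sum_{j\ge1}2^{-j}\le\e^2.
\end{equation}

\emph{Step 4: the priors.} Let $B:=\{x:\max_\Theta|\zeta_x|/u\le H_0^{1/2}/\e\}$ and
\[
B_0:=B\cap\{x:\max\nolimits_S\zeta_x\le w/4\},\qquad B_1:=B\cap\{x:\max\nolimits_T\zeta_x\ge w/2\}.
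\]
The inequalities of Jensen and Markov give $\Pr\{G\notin B\}\le\e$. Thus $\Pr\{G\notin B_0\}\le3\e$ by \eqref{small}. By (F4), $\Pr\{G\notin B_1\}\le\e+4\sigma^2/w^2\le2\e$ for large $K$. We now fix $K$.

Put $h_0(x):=1_{B_0}(x)$ and $h_1(x):=1_{B_1}(x)\chi_{\tau(x)}$. The set $B_1$ does not depend on $S$, so $\E[\chi_{\tau(G)}-h_1(G)]=\Pr\{G\notin B_1\}$. Together with \eqref{cover}, this shows that $\E|\E[h_i(G)\mid Y,S]-1|\le3\e$ for $i=0,1$. Fix a realization of $S$ for which
\[
\sum_{i=0,1}\E\bigl|\E[h_i(G)\mid Y]-1\bigr|\le6\e.
\]
It is nonempty, since $h_1\ne0$. Let $\pi_i$ be the law of $sx$, where $x$ has density $h_i/\E h_i(G)$ with respect to the law of $G$. The $i$th mixture in (iii) has density $\E[h_i(G)\mid Y]/\E h_i(G)$ with respect to the law of $Y$. Normalization at most doubles the $L^1$ distance of a nonnegative function from $1$. Hence the total variation distance between the mixtures is at most $6\e$.

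Property (i) holds almost surely under both priors because $s\le\e/8$. Under $\pi_0$ we have $\max_S\zeta_x\le sw/4$. Under $\pi_1$ the maximum over $T$ is attained in $S$, so $\max_S\zeta_x\ge sw/2$. If $T$ is a row, this is (ii). If $T$ is a section, replace $x$ by $-x$ in both priors. Finally, $x\mapsto\N(x,I)$ is uniformly continuous in total variation. We can therefore move the mass of each prior to finitely many points at which these inequalities hold, keeping the distance below $1/10$.
\end{proof}

It remains to embed the finite game in a problem close to the given one.

\begin{lemma}\label{lem-embed}
Let $r>0$ and $0<\iota\le r/2$. Let $S\subset\Theta(r)$ be nonempty and finite, and let $\mathcal Z$ be a finite set of continuous functions with $|\zeta|\le(Q+r)/8$. There is $g_0\in C(\Theta)$, Lipschitz if $f$ is, such that $\|g_0-f\|\le3r/2$ and
\[
|V(g_0+\zeta)-\vv^*-V_S(\zeta)|\le3\iota,\qquad\zeta\in\mathcal Z.
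\]
\end{lemma}

\begin{proof}
Assume $\vv^*=0$. Choose $\Lambda>0$ so large that $|\phi(\theta)-\phi(\theta')|\le\iota+\Lambda\|\theta-\theta'\|$ for all $\phi\in\mathcal Z\cup\{f\}$, and $\Lambda\|\gamma-\gamma'\|\ge\|\zeta\|+r$ for all $\zeta\in\mathcal Z$ and distinct $\gamma,\gamma'\in\Gamma_S$. Define
\begin{align*}
b(\gamma)&:=-3r/2+2r\min\{1,\Lambda\dist(\gamma,\Gamma_S)/\iota\},\\
g_0(\theta)&:=\max\{f(\theta)+b(\gamma),\,-\Lambda\dist(\theta,S)\}.
\end{align*}
Since $f\ge-r$ on $S$, we have $-3r/2\le g_0-f\le r+\iota$. Let $g=g_0+\zeta$, and note that $|\zeta|\le r/4$ on $S$.

Let $\gamma\in\Gamma_S$. Then $\varphi(\gamma)\le r$, so \eqref{rowbound} gives $f+b+\zeta\le-r/4$ on $\{\gamma\}\times\Xi$. For $\theta$ in this set and $\theta'\in S$, the quantity $\zeta(\theta)-\Lambda\|\theta-\theta'\|$ is at most $\zeta(\theta')+\iota$ if $\theta'$ has first coordinate $\gamma$, and at most $-r$ otherwise. Hence $V(g)\le V_S(\zeta)+\iota$.

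Now let $\gamma\in\Gamma$ be arbitrary. If $\dist(\gamma,\Gamma_S)\ge\iota/\Lambda$, then \eqref{rowbound} gives $\max_\xi g(\gamma,\xi)\ge r/2-r/8\ge V_S(\zeta)$. Otherwise some $\gamma'\in\Gamma_S$ is within $\iota/\Lambda$ of $\gamma$, and $g(\gamma,\xi)\ge\zeta(\gamma',\xi)-3\iota$ whenever $(\gamma',\xi)\in S$. Hence $V(g)\ge V_S(\zeta)-3\iota$.
\end{proof}

\subsection{Optimal accuracy}

Define
\[
\omega_N(r)^2:=\E\max_{\Theta(r)}\F_N^2,\qquad H_N(r):=\E\max_\Theta\Bigl(\frac{\F_N}{Q+r}\Bigr)^2.
\]
Let $\omega(r)$ and $H(r)$ be the same quantities for a Gaussian element $\F$ with the covariance of the noise. For Gaussian noise the two pairs coincide. The condition $N\ge H(r)$ says that the sample is large enough to separate the points with gap well above $r$ from the solutions.

\begin{theorem}\label{th-main}
Let $f\in C(\Theta)$ and $r>0$ be arbitrary.
\begin{itemize}
\item[(i)] For any noise, any $g\in\cN(r)$ and any $a>0$,
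\[
P_g\bigl\{\hat I_N\cup\{\hat\vv_N\}\not\subset[V(g)-a,V(g)+a]\bigr\}
\le\frac{C_\alpha}N\Bigl(H_N(r)+\frac{\omega_N(8r)^2}{a^2}\Bigr).
\]
\item[(ii)] Suppose that the noise is Gaussian and $N\ge H(r)$. Then every estimator $\check\vv$ satisfies
\[
\sup_{g\in\cN(r)}P_g\bigl\{|\check\vv-V(g)|\ge c\,\omega(r)N^{-1/2}\bigr\}\ge0.45.
\]
Every interval with coverage at least $1-2\alpha$ on $\cN(r)$ has, for some $g\in\cN(r)$, length at least $c\,\omega(r)N^{-1/2}$ with $P_g$-probability at least $0.9-4\alpha$. Both statements allow the procedure to depend on $f$, $r$ and the law of the noise.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $v\ge0$ be a bounded function on $\Theta$, let $W_j:=v\cdot(F(X_j,\cdot)-f)$, and let $\epsilon_j$ be independent random signs. With sums over the second half of the sample,
\[
v^2\tilde\sigma_N^2\le\frac2N\sum_jW_j^2=\frac2N\,\E_\epsilon\Bigl(\sum_j\epsilon_jW_j\Bigr)^2.
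\]
Desymmetrization \citep[Lemma 2.3.6]{VW} yields $\E\s\up v^2\tilde\sigma_N^2\le8\,\E\sup(v\F_N)^2$. The function $e$ of Lemma \ref{lem-length} therefore satisfies
\[
\E\sup(ve)^2\le(2+3z)^2N^{-1}\,\E\sup(v\F_N)^2.
\]
Apply this with $v=1/(Q+r)$ and with $v=1_{\Theta(8r)}$. The claim follows from Markov's inequality and Lemma \ref{lem-length}, because $z$ is bounded in $N$.

(ii) We may assume $\omega(r)>0$. Apply Lemma \ref{lem-hard} with $\Theta_0=\Theta(r)$ and $u=Q+r$. As $N\ge H(r)$, the finitely many functions $(2N)^{-1/2}\zeta_x$ satisfy the hypothesis of Lemma \ref{lem-embed}. The objectives $g_x:=g_0+(2N)^{-1/2}\zeta_x$ belong to $\cN(r)$. For small $\iota$, their values on the supports of $\pi_0$ and $\pi_1$ lie on opposite sides of an interval $I_0$ of length $c\,\omega(r)N^{-1/2}$.

Write $\F=\zeta_G+R$, where $R$ is independent of $G$. Under $P_{g_x}$ the $j$th observation is $g_0+\zeta_{Y_j}+R_j$ with $Y_j\sim\N((2N)^{-1/2}x,I)$. The statistic $(2N)^{-1/2}\sum_jY_j\sim\N(x,I)$ is sufficient for $x$ among the $Y_j$ and $R_j$. Hence the mixtures $\bar P_i:=\int P_{g_x}\pi_i(dx)$ are within total variation distance $1/10$.

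Comparing $\check\vv$ with the midpoint of $I_0$ is a test between $\bar P_0$ and $\bar P_1$. Its error probabilities sum to at least $0.9$, which gives the first claim. A valid interval reaches one side of $I_0$ with $\bar P_0$-probability at least $1-2\alpha$. It reaches the other side with $\bar P_1$-probability at least $1-2\alpha$, and thus with $\bar P_0$-probability at least $0.9-2\alpha$. This gives the second claim.
\end{proof}

For Gaussian noise and $N\ge C_\alpha H(r)$, the optimal accuracy on $\cN(r)$ thus lies between $c\,\omega(r)N^{-1/2}$ and $C_\alpha\,\omega(8r)N^{-1/2}$. The single interval $\hat I_N$ attains the upper bound for all $f$, all $r$ and all covariances. Taking $f=0$ shows that, in the worst case, estimating the number $V(g)$ is as hard as estimating the function $g$ in the sup-norm.

\begin{example}
Let $\Gamma$ and $\Xi$ be unit balls, $f=\|\gamma\|^2-\|\xi\|^2$, and $\F(\theta)=\sigma Z_0+\theta^\top Z$ with $(Z_0,Z)$ standard normal. Then $\|\theta\|^2/3\le Q\le\|\theta\|^2$. For $r\le1$, up to universal factors, $\omega(r)$ equals $\sigma+((n+m)r)^{1/2}$ and $H(r)$ equals $\sigma^2/r^2+(n+m)/r$. At the smallest admissible $r$, the optimal accuracy is of order $\sigma N^{-1/2}+(n+m)/N$, provided this is small.
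\end{example}

\begin{remark}
The lower bound is a local minimax statement. The neighborhood $\cN(r)$ contains nonsmooth objectives even when $f$ is smooth. If the value is known to be a smooth functional of the mean, bias reduction can do better \citep{KZ}. Theorem \ref{th-main} shows that such gains cannot hold uniformly near any problem.
\end{remark}

\subsection{Asymptotics}

In large samples the Gaussian assumption can be dropped. We need only the basic condition of \citet{MS}.

\begin{assumption}\label{ass-lip}
The function $F(X,\cdot)$ is Lipschitz on $\Theta$ with a constant $\psi(X)$ such that $\E\psi(X)^2<\infty$.
\end{assumption}

Then $\F_N$ converges weakly in $C(\Theta)$ to a Gaussian element $\F$. Let $P$ be the law of $X$. A \emph{local sequence} consists of laws $P_N$ and nonrandom functions $\eta_N\in C(\Theta)$ such that $dP_N/dP\le3$, $dP_N/dP\to1$ in $P$-probability, and $\|\eta_N\|\to0$. The $N$th problem has criterion $F+\eta_N$ and data from $P_N$. We denote its objective by $f_N$ and its value by $\vv_N$.

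\begin{theorem}\label{th-asym}
Suppose that Assumption {\rm\ref{ass-lip}} holds.
\begin{itemize}
\item[(i)] Along every local sequence and for every $a>0$,
\[
\limsup_{N\to\infty}\Pr\bigl\{\hat I_N\cup\{\hat\vv_N\}\not\subset[\vv_N-aN^{-1/2},\vv_N+aN^{-1/2}]\bigr\}\le C_\alpha\,\omega(0)^2/a^2.
\]
If $\var\F>0$ on $\Theta(0)$, then also $\liminf\Pr\{\vv_N\in\hat I_N\}\ge1-2\alpha$.
\item[(ii)] There are Lipschitz functions $\eta_N$ with $\|\eta_N\|=O(N^{-1/2})$ such that, for any estimators $\check\vv_N(X_1,\ldots,X_{2N})$, some local sequence $(P_N,\eta_N)$ satisfies
\[
\liminf_{N\to\infty}\Pr\bigl\{|\check\vv_N-\vv_N|\ge c\,\omega(0)N^{-1/2}\bigr\}\ge0.45.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By dominated convergence, $\|f_N-f\|\to0$, the covariances converge, and the Lindeberg condition holds. The Jain--Marcus theorem for triangular arrays \citep[Example 2.11.13]{VW} shows that $N^{1/2}(\hat f_N-f_N)$ and $N^{1/2}(\tilde f_N-f_N)$ converge weakly to independent copies of $\F$. The functions $\tilde\sigma_N$ converge in probability to $(\var\F)^{1/2}$ pointwise, and hence uniformly, since their Lipschitz constants are $O_p(1)$.

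Fix $r>0$. The hypotheses of Lemma \ref{lem-length} hold for $g=f_N$ with probability tending to one. By the portmanteau theorem and Markov's inequality, the upper limit in (i) is at most $C_\alpha\omega(8r)^2/a^2$. Now let $r\downarrow0$ and use the continuity of $\F$.

For the coverage claim, choose $r$ such that $\var\F$ is bounded away from zero on $\Theta(r)$. The $t$-statistic at any sequence of points of $\Theta(r)$ is then asymptotically standard normal. The points $\theta_\pm$ in the proof of Theorem \ref{th-cover} lie in $\Theta(r)$ with probability tending to one, so that proof gives the claim.

(ii) Assume $\omega(0)>0$ and apply Lemma \ref{lem-hard} with $\Theta_0=\Theta(0)$ and $u=1$. Form $U(X)\in\R^D$ from the noise by the same linear combinations that form $G$ from $\F$. Then $U$ has mean zero and identity covariance. Let $P^y$ have $P$-density proportional to $1+\tanh(y^\top U)$. For small $y$ this density is at most $3$. By dominated convergence it equals $1+y^\top U+o(\|y\|)$ in $L^2(P)$. Hence, uniformly on $\Theta$,
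\[
f^y:=\E_{P^y}F(X,\cdot)=f+\zeta_y+o(\|y\|).
\]

Let $y=(2N)^{-1/2}x$, with $x$ in the supports of the priors. Apply Lemma \ref{lem-embed} to the functions $f^y-f$, with $r=MN^{-1/2}$ for a large fixed $M$ and with $\iota=o(N^{-1/2})$. Put $\eta_N:=g_0-f$. For large $N$, the values $V(f^y+\eta_N)$ on the two supports lie on opposite sides of an interval of length $c\,\omega(0)N^{-1/2}$.

The family $P^y$ is differentiable in quadratic mean at $0$ with score $U$. By local asymptotic normality \citep[Theorem 7.2]{vaart}, the finitely many likelihood ratios of the sample converge jointly in law under $P$ to those of $\N(x,I)$ against $\N(0,I)$. They and their limits are nonnegative with mean one, so they are uniformly integrable. The total variation distance between the two mixtures thus converges to the distance in Lemma \ref{lem-hard}(iii). The testing argument of Theorem \ref{th-main} completes the proof.
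\end{proof}

This establishes \eqref{headline}, whether or not $\hat\vv_N$ has a limiting distribution.

\section{Inference for optimal solutions}\label{sec-sol}

Assumption \ref{ass-lip} is in force throughout this section, and $\Lip(\phi)$ denotes the Lipschitz constant of $\phi$ on $\Theta$. The next example shows why confidence sets should not be formed from values of the sample max-function.

\begin{example}\label{ex-ridge}
Let $X\sim\N(0,1)$, $\Gamma=[-1,1]^2$, $\Xi=[-2,2]$ and
\[
F(X,\gamma,\xi)=\xi(\gamma_1-X)-(\xi^2-1)^2+\gamma_2^2.
\]
Then $\Gamma^*=\{0\}$, and the inner maximizers are $\pm1$. Suppose $|\bar X_N|\le1$. The function $\max_\xi\hat f_N(\cdot,\xi)$ is at least $|\bar X_N|$ at the origin, and equals $\gamma_2^2$ when $\gamma_1=\bar X_N$. Any of its sublevel sets that contains the origin also contains $(\bar X_N,\pm|\bar X_N|^{1/2})$. The diameter is therefore of order at least $N^{-1/4}$, although $\hat\gamma_N=(\bar X_N,0)$.
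\end{example}

\begin{remark}
This example satisfies the assumptions of Theorem 3.1 in \citet{MS}, which would give $\hat\gamma_N=o_p(N^{-1/2})$. That statement thus needs a correction: its quadratic approximation omits the sampling errors in the heights of the inner maxima. We make no use of it.
\end{remark}

\subsection{Sensitivity to Lipschitz perturbations}

A point $\gamma$ fails to be optimal exactly when there is a rival $\gamma'$ such that every reply $\xi'$ to $\gamma'$ is outdone by some reply $\xi$ to $\gamma$. Choosing $\xi$ near $\xi'$ makes much of the noise cancel in this comparison. Accordingly, for a Lipschitz function $\phi$ we define
\[
\Delta_\phi(\gamma):=\sup_{\gamma'\ne\gamma}\;\min_{\xi'\in\Xi}\;\max_{\xi\in\Xi}\;
\frac{[\phi(\gamma,\xi)-\phi(\gamma',\xi')]_+}{\|(\gamma,\xi)-(\gamma',\xi')\|},
\]
with $\Delta_\phi=0$ if $\Gamma$ is a singleton. Clearly $|\Delta_\phi-\Delta_{\phi'}|\le\Lip(\phi-\phi')$.

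\begin{proposition}\label{pr-dual}
Let $t\ge0$. Then $\Delta_\phi(\gamma)\le t$ if and only if $\gamma$ is an optimal solution for $\phi+\eta$ for some $\eta$ with $\Lip(\eta)\le t$.
\end{proposition}

\begin{proof}
Suppose that such an $\eta$ exists. Given $\gamma'\ne\gamma$, let $\xi'$ maximize $(\phi+\eta)(\gamma',\cdot)$. For all $\xi$ we have $\phi(\gamma,\xi)-\phi(\gamma',\xi')\le\eta(\gamma',\xi')-\eta(\gamma,\xi)$. Hence $\Delta_\phi(\gamma)\le t$.

For the converse we use the formula of \citet{McShane} and put
\[
\eta(\theta):=\min_{\xi\in\Xi}\{t\|\theta-(\gamma,\xi)\|-\phi(\gamma,\xi)\}.
\]
Then $\Lip(\eta)\le t$, and $\phi+\eta\le0$ on $\{\gamma\}\times\Xi$. If $\Delta_\phi(\gamma)\le t$, every $\gamma'\ne\gamma$ has a $\xi'$ with $(\phi+\eta)(\gamma',\xi')\ge0$. Thus $\gamma$ is optimal.
\end{proof}

The set
\[
\Gamma^*_t:=\{\gamma\in\Gamma:\Delta_f(\gamma)\le t\}
\]
therefore consists of all solutions of all perturbations of \eqref{pop} by $t$-Lipschitz functions. In particular, $\Gamma^*_0=\Gamma^*$, and $\varphi\le\vv^*+t\diam\Theta$ on $\Gamma_t^*$.

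\subsection{A confidence set and its optimality}

We decide as follows whether $\gamma$ belongs to the confidence set $\hat C_N$. If $\Delta_{\hat f_N}(\gamma)=0$, it does. Otherwise use the first half of the sample to choose $\gamma'\ne\gamma$ and a map $\tau:\Xi\to\Xi$ such that
\begin{equation}\label{cert}
\hat f_N(\gamma,\tau(\xi'))-\hat f_N(\gamma',\xi')\ge\tfrac12\Delta_{\hat f_N}(\gamma)\,\|(\gamma,\tau(\xi'))-(\gamma',\xi')\|,\qquad\xi'\in\Xi.
\end{equation}
Let $\bar Y(\xi')$ and $s(\xi')^2$ be the mean and the unbiased sample variance of
\[
F(X_j,\gamma,\tau(\xi'))-F(X_j,\gamma',\xi')
\]
over the second half. Exclude $\gamma$ if and only if $\bar Y(\xi')>zN^{-1/2}s(\xi')$ for \emph{every} $\xi'\in\Xi$.

The size of $\hat C_N$ is governed by the \emph{noise level}
\[
\ell:=\sup_{N\ge1}\bigl(\E\Lip(\F_N)^2\bigr)^{1/2},
\]
which the procedure does not need to know. Standard maximal inequalities \citep[Section 2.14]{VW} show that $\ell<\infty$ in two common cases. In the first, $F$ is differentiable on a compact convex set containing $\Theta$, and its partial derivatives are square integrable and satisfy Assumption \ref{ass-lip} there. In the second, $F$ is semialgebraic, as for ReLU networks with a piecewise polynomial loss. Its difference quotients then form a VC-subgraph class with envelope $\psi$.

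\begin{theorem}\label{th-sol}
Suppose that Assumption {\rm\ref{ass-lip}} holds, and let $a>0$.
\begin{itemize}
\item[(i)] For every $\gamma\in\Gamma^*$,
\[
\Pr\{\gamma\notin\hat C_N\}\le\sup_{\theta,\theta'}p_N\bigl(F(X,\theta)-F(X,\theta')\bigr).
\]
The right side is at most $\alpha$ for Gaussian noise, and in general is bounded through \eqref{BE}.
\item[(ii)] If $\ell<\infty$ and $t=a\ell N^{-1/2}$, then $\Pr\{\hat C_N\subset\Gamma_t^*\}\ge1-(5+3z)^2/a^2$.
\item[(iii)] Let $\ell_0>0$, $t=a\ell_0N^{-1/2}$ and $\gamma\in\Gamma^*_t$. There is a problem with the same objective $f$ and Gaussian noise of level at most $\ell_0$ for which the following holds. Any confidence set that covers each solution with probability at least $1-\alpha$, for all Lipschitz objectives with this noise, contains $\gamma$ with probability at least $\Phi(\Phi^{-1}(1-\alpha)-a\sqrt2)$. Here $\Phi$ is the standard normal distribution function.
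\end{itemize}
\end{theorem}

\begin{proof}
(i) Condition on the first half, and let $\xi'$ maximize $f(\gamma',\cdot)$. The mean of $\bar Y(\xi')$ is at most $\varphi(\gamma)-\varphi(\gamma')\le0$. Exclusion of $\gamma$ requires rejection at this particular $\xi'$.

(ii) Put $\ell_1:=\Lip(\hat f_N-f)$, $\ell_2:=\Lip(\tilde f_N-f)$ and
\[
\ell_3^2:=\frac1{N-1}\sum_{j>N}\Lip(F(X_j,\cdot)-f)^2,\qquad t_N:=3\ell_1+2\ell_2+2zN^{-1/2}\ell_3.
\]
Suppose that $\Delta_f(\gamma)>t_N$. Then $\Delta_{\hat f_N}(\gamma)\ge\Delta_f(\gamma)-\ell_1>0$. Fix $\xi'$ and let $\rho>0$ be the distance in \eqref{cert}. We have $s(\xi')\le\ell_3\rho$ and
\[
\bar Y(\xi')\ge\bigl(\tfrac12\Delta_{\hat f_N}(\gamma)-\ell_1-\ell_2\bigr)\rho>zN^{-1/2}\ell_3\rho.
\]
So $\gamma$ is excluded, and $\hat C_N\subset\Gamma^*_{t_N}$. Since $\E t_N^2\le(5+3z)^2\ell^2/N$, Markov's inequality gives the claim.

(iii) By Proposition \ref{pr-dual}, $\gamma$ is optimal for $f+\eta$ with $\Lip(\eta)\le t$. Take $F(X,\cdot)=f+X\ell_0\eta/t$ with $X\sim\N(\beta,1)$. The noise level is at most $\ell_0$. The objective is $f$ for $\beta=0$ and $f+\eta$ for $\beta=aN^{-1/2}$. Excluding $\gamma$ is thus a level $\alpha$ test of $\beta=aN^{-1/2}$ based on $2N$ observations. The Neyman--Pearson lemma bounds its power at $\beta=0$ as claimed.
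\end{proof}

Parts (ii) and (iii) concern the same family of sets. At every $f$, our confidence set excludes with high probability all points outside $\Gamma^*_t$ once $t$ is a large multiple of $\ell N^{-1/2}$. When $t$ is a small multiple, no valid procedure can reliably exclude any point of $\Gamma_t^*$ under all noise of that level.

\subsection{Regular problems}

We finally evaluate $\Gamma_t^*$ in the second-order setting of \citet{MS}.

\begin{assumption}\label{ass-reg}
(i) The function $f$ is $C^2$ near $\Theta$, $\Gamma^*=\{\gamma^*\}$, and $f(\gamma^*,\cdot)$ has finitely many maximizers $\xi_1^*,\ldots,\xi_k^*$. All these points are interior, and the matrices $\nabla^2_{\xi\xi}f(\gamma^*,\xi_i^*)$ are nonsingular.

(ii) Let $\varphi_i(\gamma)$ be the maximum of $f(\gamma,\cdot)$ over a small closed ball $\Xi_i$ around $\xi_i^*$. There is exactly one probability vector $\lambda^*$ with $\sum_i\lambda_i^*\nabla\varphi_i(\gamma^*)=0$. Moreover, $\sum_i\lambda_i^*h^\top\nabla^2\varphi_i(\gamma^*)h>0$ for all $h\ne0$ with $\max_ih^\top\nabla\varphi_i(\gamma^*)\le0$.
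\end{assumption}

Under (i), for $\gamma$ near $\gamma^*$ the function $f(\gamma,\cdot)$ is uniformly strongly concave on $\Xi_i$. By the implicit function theorem its maximizer $\xi_i(\gamma)$ is $C^1$, and $\varphi_i$ is $C^2$ with $\nabla\varphi_i(\gamma)=\nabla_\gamma f(\gamma,\xi_i(\gamma))$. Part (ii) follows from Assumptions 3.3 and 3.4 of \citet{MS}. The last step of the next proof is a standard argument in sensitivity analysis \citep[cf.][]{BS}.

\begin{proposition}
Under Assumption {\rm\ref{ass-reg}} there is $M<\infty$ such that $\|\gamma-\gamma^*\|\le Mt$ for all $t\ge0$ and $\gamma\in\Gamma_t^*$. If also $\ell<\infty$, then $\sup_{\gamma\in\hat C_N}\|\gamma-\gamma^*\|=O_p(N^{-1/2})$.
\end{proposition}

\begin{proof}
The second claim follows from the first and Theorem \ref{th-sol}(ii). If the first fails, there are solutions $\gamma_j$ for $f+\eta_j$ with $\Lip(\eta_j)\le t_j=o(s_j)$, where $s_j:=\|\gamma_j-\gamma^*\|>0$. Then $t_j\to0$, and hence $\gamma_j\to\gamma^*$.

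For large $j$ and $\gamma$ near $\gamma^*$, the max-function of $f+\eta_j$ equals $\max_i\varphi_{ij}$, where $\varphi_{ij}(\gamma):=\max_{\Xi_i}(f+\eta_j)(\gamma,\cdot)$. By strong concavity, every maximizer in this definition is within $O(t_j)$ of $\xi_i(\gamma)$. Let $v$ be a unit vector. Using a maximizer at $\gamma_j+\rho v$ as a trial point at $\gamma_j$, we obtain
\[
\varphi_{ij}(\gamma_j+\rho v)-\varphi_{ij}(\gamma_j)\le\rho\bigl(v^\top\nabla\varphi_i(\gamma_j)+M't_j\bigr)+O(\rho^2),\qquad\rho\downarrow0,
\]
where $M'$ does not depend on $j$ or $v$. Let $I_j$ be the set of indices attaining $\max_i\varphi_{ij}(\gamma_j)$. Optimality of $\gamma_j$ implies that $\max_{i\in I_j}v^\top\nabla\varphi_i(\gamma_j)\ge-M't_j$ for all unit vectors $v$. By separation there is a probability vector $\lambda^j$, supported on $I_j$, with
\begin{equation}\label{kkt}
\Bigl\|\sum_i\lambda_i^j\nabla\varphi_i(\gamma_j)\Bigr\|\le M't_j=o(s_j).
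\end{equation}

Pass to a subsequence along which $I_j=I$ is constant, $(\gamma_j-\gamma^*)/s_j\to h$, and $\lambda^j$ converges. By \eqref{kkt} and uniqueness, the limit of $\lambda^j$ is $\lambda^*$. For $i\in I$ we have $\varphi(\gamma_j)-\varphi_i(\gamma_j)=O(t_j)=o(s_j)$, so that
\[
h^\top\nabla\varphi_i(\gamma^*)=\max_lh^\top\nabla\varphi_l(\gamma^*),\qquad i\in I.
\]
Averaging with the weights $\lambda^*$ shows that this common value is zero. Now take the inner product of $h$ with the sum in \eqref{kkt}, expand around $\gamma^*$, and divide by $s_j$. In the limit, $\sum_i\lambda_i^*h^\top\nabla^2\varphi_i(\gamma^*)h=0$. This contradicts Assumption \ref{ass-reg}(ii).
\end{proof}

In Example \ref{ex-ridge}, the set $\hat C_N$ therefore has coverage at least $1-\alpha$ for every $N$ and diameter $O_p(N^{-1/2})$.

\section{Conclusion}

Valid inference in minimax problems requires neither a limiting distribution nor the structural assumptions used to derive one. For the optimal value, the attainable accuracy is determined by the expected supremum of the noise over the nearly optimal pairs. For the optimal solutions, it is determined by sensitivity to Lipschitz perturbations. In both cases the bound is attained by a split-sample procedure with a Student critical value. We have not sought sharp numerical constants, and $\hat C_N$ is guaranteed to cover each solution rather than all solutions at once. Both procedures require global optimization on the second half of the sample, and their efficient computation in nonconvex problems remains open.

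\end{document}
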